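\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On super-rough winding fluctuations of Gamma-disordered dimers at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimer model with independent random weights is predicted to be super-rough at every temperature. On a torus of area $N$, the height change along a noncontractible cycle should then have variance of order $\log N$, instead of order one. We prove the lower bound in this prediction for a sequence of regular honeycomb tori with i.i.d.\ Gamma weights on the edges of one direction. It holds for every shape parameter, on average over the external fields that produce any given open set of slopes. The proof replaces the disorder, exactly, by the atoms of a random Monge--Amp\`ere equation, and the logarithm comes from two-dimensional optimal matching.
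\end{abstract}

\section{Introduction and main results}

This note concerns the fluctuations that remain once a disordered Hamiltonian is known to concentrate. Auffinger and Chen \cite{AC} showed that in a system of size $N$, possibly with a random reference measure, differentiability of the limiting free energy confines the Hamiltonian to a window of width $o(N)$. For a short-range model with independent disorder, the natural guess for the true width is $\sqrt N$. This guess is expected to fail throughout the glass phase of two-dimensional crystals described by Cardy and Ostlund \cite{CO} and by Toner and DiVincenzo \cite{TD}. We prove that it fails, by at least the predicted factor $\sqrt{\log N}$, in a disordered dimer model at positive temperature.

For $n\geq2$, set $N=n^2+n+1$. Let $\Lambda\subset\Z^2$ be the lattice spanned by $\gamma_1=(n+1,-n)$ and $\gamma_2=(n,1)$, and let $V=\Z^2/\Lambda$. The map $x\mapsto nx_1+(n+1)x_2$ identifies $V$ with $\Z/N\Z$. In particular, each of $e_1$, $e_2$ and $e_1-e_2$ generates $V$. Take a black and a white copy of $V$, and join the black vertex $x$ to the white vertices $x$, $x+e_1$ and $x+e_2$. This is the honeycomb lattice on a torus, whose fundamental domain in the regular embedding is a rhombus of side $\sqrt N$ and angle $\pi/3$.

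A dimer configuration is a map $s:V\to\{0,e_1,e_2\}$ such that $x\mapsto x+s(x)$ is a permutation of $V$. Its total displacement belongs to $\Lambda$, so we may write
\[
H(s)=\sum_{x\in V}s(x)=W_1(s)\gamma_1+W_2(s)\gamma_2 .
\]
We call $W=(W_1,W_2)\in\Z^2$ the winding. Up to order and sign, its components are the changes of the height function along the two cycles of the torus. The slope $H/N$ lies in the triangle
\[
\Delta=\{\rho\in\R^2:\rho_1,\rho_2\geq0,\ \rho_1+\rho_2\leq1\},
\]
whose interior is denoted by $\Delta^\circ$. Given positive weights $a=(a_x)_{x\in V}$ and an external field $b\in\R^2$, the partition function and the free energy are
\[
Z_N(b)=\sum_s e^{b\cdot H(s)}\prod_{x:\,s(x)=0}a_x,\qquad F_N(b)=\frac1N\log Z_N(b).
\]
We write $\la\cdot\ra_b$ for the Gibbs average, so that $\la H\ra_b=N\nabla F_N(b)$.

Under $\p$, the weights are i.i.d.\ with density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$, where $\alpha>0$ is fixed. The weights of different tori may be coupled in any way. The parameter $\alpha$ plays the role of the temperature. After a suitable rescaling of the field, the limit $\alpha\to\infty$ is the model without disorder, and the limit $\alpha\to0$ is a minimum-weight matching problem with exponential costs. Our main result says that the disorder fluctuations of the winding diverge for every $\alpha$, while the thermal ones stay bounded. For a planar set, $|\cdot|$ denotes its area.

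\begin{theorem}\label{th1}
Let $\alpha>0$, let $U$ be a nonempty open set with closure in $\Delta^\circ$, and set
\[
D_N=\bigl\{b\in\R^2:\ N^{-1}\e\la H\ra_b\in U\bigr\}.
\]
There are constants $c,C>0$, depending only on $\alpha$ and $U$, with the following properties.
\begin{enumerate}
\item[$(i)$] For all large $n$, we have $D_N\subset\{|b|\leq C\}$, $|D_N|\geq c$, and
\[
\int_{D_N}\bigl\la|W-\la W\ra_b|^2\bigr\ra_b\,db\leq C .
\]
\item[$(ii)$] Almost surely, for all large $n$,
\[
\int_{D_N}\bigl|\la W\ra_b-\e\la W\ra_b\bigr|\,db\geq c\sqrt{\log N}.
\]
\item[$(iii)$] For all large $n$,
\[
\int_{D_N}\e\bigl|\la W\ra_b-\e\la W\ra_b\bigr|^2\,db\geq c\log N .
\]
\end{enumerate}
\end{theorem}

We comment on the meaning and the scope of this result.

\begin{remark}
To place the model in the setting of \cite{AC}, write $b=\beta u$ with $|u|=1$, take the Gibbs measure at zero field as the random reference measure, and take $u\cdot H$ as the Hamiltonian. The free energy has the smoothness required there: the proof of Lemma \ref{window} shows that its subsequential limits are differentiable wherever they have a subgradient in $\Delta^\circ$. Moreover, $\log Z_N$ has variance $O(N)$. Since
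\begin{equation}\label{norm}
|v_1\gamma_1+v_2\gamma_2|\asymp\sqrt N\,|v|,\qquad v\in\R^2,
\end{equation}
Theorem \ref{th1} shows that the vector $H$ nevertheless has variance at least $cN\log N$, on average over $D_N$.
\end{remark}

\begin{remark}
Without disorder, the centered winding converges to a discrete Gaussian variable \cite{BT}. With independent weights, the model is predicted to be in the super-rough glass phase at all temperatures \cite{ZLH,PRLSW}. In this phase the gradient of the mean height has, at wave number $k$, a variance per unit area of order $\log(1/|k|)$; see \cite[Eq.~(18)]{PRLSW}. Summing over $k\neq0$ gives the conjectured variance $\log^2r$ for height differences at distance $r$. For the constant mode, the logarithm is cut off by the size of the torus, and this gives the order $\log N$ for the winding. Theorem \ref{th1} is the lower bound for the constant mode. We do not prove a matching upper bound, a bound at one prescribed field, or the $\log^2r$ law. The Gamma distribution is essential to our argument.
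\end{remark}

\begin{remark}
The closest earlier work is that of Duits and Van Peski \cite{DV}, who introduced a Gamma-disordered Aztec diamond. They showed that its free energy has no phase transition, which supports the prediction of \cite{ZLH}, and they related some of its marginals to integrable polymers. Our weights are those of the strict-weak polymer \cite{CSS}. For related height models, Garban and Sep\'ulveda \cite{GS} proved a lower bound of free field order at high temperature, and Dembin, Elboim, Hadas and Peled \cite{DEHP} proved power-law upper bounds for ground states. We know of no earlier proof of super-rough fluctuations for a dimer model with independent edge weights at positive temperature.
\end{remark}

Theorem \ref{th1} rests on an exact change of variables in the disorder. Let $(S_iu)(x)=u(x+e_i)$ for $u:V\to\mathbb C$. The Kasteleyn matrix, the characteristic polynomial and the normalized Ronkin function are
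\begin{gather*}
K(z,w)=\operatorname{diag}(a)+zS_1+wS_2,\qquad P(z,w)=\det K(z,w),\\
R(b)=\frac1{4\pi^2N}\int_{[0,2\pi]^2}\log\bigl|P(e^{b_1+i\vartheta_1},e^{b_2+i\vartheta_2})\bigr|\,d\vartheta .
\end{gather*}
The function $R$ is convex, its gradient takes values in $\Delta$, and it is close to $F_N$ by Lemma \ref{FR} below. Let $\cL=N^{-1}\Lambda\cap\Delta^\circ$. The vertices of $\Delta$ are the only points of $N^{-1}\Lambda$ on $\partial\Delta$, so $\cL$ has $(N-1)/2$ elements by Pick's formula. For $q\in\cL$, let
\[
I_q=\bigl|\{b:\nabla R(b)=q\}\bigr|
\]
be the area of the facet of slope $q$, and write $I=(I_q)_{q\in\cL}$. By the work of Kenyon, Okounkov and Sheffield \cite{KOS}, the image of Lebesgue measure under $\nabla R$, restricted to $\Delta^\circ$, equals
\begin{equation}\label{MA}
\mu=\pi^2\,d\rho+\sum_{q\in\cL}I_q\,\delta_q .
\end{equation}
Equivalently, the Legendre transform $\sigma$ of $R$ solves $\det\nabla^2\sigma=\mu$ in the sense of Alexandrov. Our second result gives the law of the right-hand side. Put
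\[
\bar a=\frac1N\sum_{x}a_x,\qquad A=\prod_xa_x^{1/N},\qquad \Phi=\log(\bar a/A).
\]

\begin{theorem}\label{th2}
Every vector in $(0,\infty)^\cL$ equals $I$ for some positive weights, and $\Phi$ depends on the weights only through $I$. Under $\p$, the vector $I$ has a density on $(0,\infty)^\cL$ proportional to $\exp(-\alpha N\Phi(I))$.
\end{theorem}

We shall see that $\Phi$ changes little when area is moved among nearby facets. On small scales, the atoms in \eqref{MA} therefore fluctuate much like independent exponential variables. In two dimensions, transporting such a measure to a deterministic one costs at least $c\sqrt{\log N/N}$. This is the logarithm of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}; its relation to the Monge--Amp\`ere equation is developed in \cite{CLPS,AST}.

The reason behind Theorem \ref{th2} is that the $I_q$ are action variables of the integrable system of Goncharov and Kenyon \cite{GK}. Kenyon and Okounkov \cite{KO} used these areas as coordinates on the space of spectral curves. That actions are periods on a spectral curve is a classical principle \cite{FM}; see \cite{GI} for dimers. Gamma weights appear as an invariant measure of closely related lattice flows in \cite{GGGM}. We give a direct proof of the statement about volumes that we need.

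\begin{remark}
The following computation is heuristic and is not used below. Treat the $NI_q$ near a given slope as independent exponential variables with mean $\lambda$, and linearize \eqref{MA}. In the normalization of \cite{PRLSW}, the reduced temperature is then $\tau=1-\pi/\sqrt{\pi^2+\lambda}$, and the amplitude of the $\log^2r$ term comes out as
\[
\frac12\Bigl(\frac{\lambda}{\pi^2+\lambda}\Bigr)^2=2\tau^2\Bigl(1-\frac\tau2\Bigr)^2 .
\]
This agrees with the two-loop expansion $2\tau^2-2\tau^3+O(\tau^4)$ of \cite{PRLSW}, and it coincides with a resummation suggested there.
\end{remark}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}

We first collect the published results that we use. Since $H\in\Lambda$, we have
\[
P(z,w)=\tilde P(z^{n+1}w^{-n},z^nw),
\]
where $\tilde P$ is the usual characteristic polynomial of the toric graph. The Newton polygon of $\tilde P$ is the triangle with vertices $0$, $(1,n)$ and $(-n,n+1)$, whose sides are primitive. The monomial substitution above has the odd determinant $N$, so it is a diffeomorphism of $(\R\setminus\{0\})^2$.

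In the next proposition, $(a)$ is a consequence of Kasteleyn's formula on the torus. Item $(b)$ holds because $\{\tilde P=0\}$ is a Harnack curve \cite{KOS,MR}. Item $(c)$ says that this curve is generically smooth and that the divisor of a vertex is standard. See \cite{KO}, and \cite[Section 7]{GK} and \cite{BCT} for general Newton polygons.

\begin{proposition}\label{known}
The following statements hold for positive weights $a$.
\begin{enumerate}
\item[$(a)$] $Z_N(b)\leq2\max|\tilde P(\pm e^{b\cdot\gamma_1},\pm e^{b\cdot\gamma_2})|$, where the maximum is over the four choices of signs.
\item[$(b)$] The identity \eqref{MA} holds.
\item[$(c)$] For Lebesgue almost every $a$, all the $I_q$ are positive. Whenever they are, the curve $\{P=0\}$ is nonsingular in $(\mathbb C\setminus\{0\})^2$, and the boundary of the facet of slope $q$ is the one-to-one image of a real oval $O_q$ of the curve under $(z,w)\mapsto(\log|z|,\log|w|)$. Moreover, there is exactly one point $\zeta_q\in O_q$ at which the null vector of $K$ vanishes at $x=0$, and this zero is simple.
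\end{enumerate}
\end{proposition}

The number $e^{NR(b)}$ is the Mahler measure of $P(e^{b_1}z,e^{b_2}w)$. The Mahler measure is continuous in the coefficients \cite{Bo}. It is at least the modulus of each vertex coefficient, and it bounds all the coefficients up to a factor depending on the degree \cite{Ma}.

For a convex function $u$ on a planar domain, let $\mu_u(E)=|\partial u(E)|$ be its Monge--Amp\`ere measure. We use the following facts from \cite[Chapter 2]{Fi}. Here $O$ is bounded and open, and the convex functions $u,v$ are continuous on its closure.
\begin{enumerate}
\item[(M1)] If $u\leq v$ in $O$ and $u=v$ on $\partial O$, then $\mu_v(O)\leq\mu_u(O)$.
\item[(M2)] If $\mu_u\leq\mu_v$ in $O$ and $u\geq v$ on $\partial O$, then $u\geq v$ in $O$.
\item[(M3)] If $O$ is convex and $u=0$ on $\partial O$, then $\sup_Ou^2\leq C\operatorname{diam}(O)^2\mu_u(O)$.
\item[(M4)] The measure $\mu_u$ is weakly continuous under locally uniform convergence of $u$. If it dominates a positive multiple of Lebesgue measure, then $u$ is strictly convex.
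\end{enumerate}

Multiplying all the weights by a constant translates the graph of $R$, and changes neither $I$ nor $\Phi$. For Theorem \ref{th2}, it is therefore enough to study the normalized weights $a=e^g$, where
\[
g\in\mathbb H:=\Bigl\{g\in\R^V:\sum_xg_x=0\Bigr\}.
\]
For such weights,
\begin{equation}\label{coef}
P=1+z^N+w^N+\sum_{q\in\cL}c_q\,m_q,\qquad m_q(z,w):=z^{Nq_1}w^{Nq_2},
\end{equation}
and the coefficient vector $\mathbf c=(c_q)$ is a smooth function of $g$.

\begin{lemma}\label{basic}
Suppose that $A=1$. One of the coefficients $c_q$ equals $\pm N\bar a$, and
\begin{equation}\label{tent}
R(t,t)=t+\frac{\bar a}{\pi}e^{-t}+O(e^{-2t})\qquad\text{as }t\to\infty,
\end{equation}
where the implied constant may depend on $a$ and $N$. The function $\sigma$ is continuous on $\Delta$, vanishes on $\partial\Delta$, and satisfies $-\log(\bar a+2)\leq\sigma\leq0$.
\end{lemma}

\begin{proof}
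The edges of types $e_1$ and $e_2$ form a single cycle through all the vertices. Removing the two endpoints of an edge of type $0$ leaves two paths, each of which has exactly one perfect matching. By translation symmetry, the part of $P$ of degree $N-1$ is thus a single monomial with coefficient $\pm N\bar a$. Hence, for some $j$,
\[
z^{-N}P(z,zu)=u^N+1\pm N\bar a\,u^jz^{-1}+O(|z|^{-2}).
\]
This polynomial in $u$ is monic. Its roots are $u_0(1\pm\bar a\,u_0^jz^{-1})+O(|z|^{-2})$, where $u_0^N=-1$. Apply Jensen's formula in $u$ and average over the argument of $z$. Since the positive part of the cosine has mean $1/\pi$, we obtain \eqref{tent}.

For arbitrary positive weights, the bound by the vertex coefficients and the triangle inequality give
\begin{equation}\label{apriori}
\max(\log A,b_1,b_2)\leq R(b)\leq F_N(b)\leq\log(\bar a+e^{b_1}+e^{b_2}).
\end{equation}
The last step uses $Z_N(b)\leq\prod_x(a_x+e^{b_1}+e^{b_2})$. When $A=1$, this yields the two bounds on $\sigma$. A finite, lower semicontinuous, convex function on a triangle is continuous. On the side $\rho_1+\rho_2=1$, we have $\sigma\geq t-R(t,t)\to0$. On the side $\rho_2=0$, we have $\sigma\geq-R(0,-t)\to0$, because $P(z,0)=1+z^N$ has Mahler measure one. The third side is treated in the same way.
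\end{proof}

The main step toward Theorem \ref{th2} is the next statement.

\begin{proposition}\label{volume}
The map $g\mapsto I$ sends $\cU:=\{g\in\mathbb H:I\in(0,\infty)^\cL\}$ onto $(0,\infty)^\cL$. It pushes Lebesgue measure on $\mathbb H$ forward to a constant multiple of Lebesgue measure on $(0,\infty)^\cL$.
\end{proposition}

To prove it, we introduce a Poisson bracket with constant coefficients. Let $\nabla_if(x)=f(x)-f(x-e_i)$, and define
\[
\Pi=\nabla_1\nabla_2(\nabla_2-\nabla_1)^{-1}\ \text{ on }\mathbb H,\qquad \Pi=0\ \text{ on constants}.
\]
On a nontrivial character of $V$, this operator acts as multiplication by $(1-\chi_1)(1-\chi_2)/(\chi_1-\chi_2)$, where $\chi_1,\chi_2$ lie on the unit circle. The numbers $1,\chi_1,\chi_2$ are distinct, because $e_1$, $e_2$ and $e_1-e_2$ each generate $V$. The multiplier is nonzero and purely imaginary, so $\Pi$ is antisymmetric and invertible on $\mathbb H$. Set
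\[
\{f,h\}=(\Pi\,\partial_gf)\cdot\partial_gh .
\]
This is the derivative of $h$ along the flow $\dot g=\Pi\,\partial_gf$ generated by $f$.

For $g\in\cU$, parametrize each oval by a variable $\theta$ such that
\begin{equation}\label{time}
\frac{d}{d\theta}\bigl(\log|z|,\log|w|\bigr)=\bigl(-wP_w,\ zP_z\bigr).
\end{equation}
Locally, we choose the origin of $\theta$ as a smooth function of $\mathbf c$. Let $\theta_q$ be the parameter of $\zeta_q$. It is a smooth local function of $g$, because the zero in Proposition \ref{known}$(c)$ is simple.

\begin{lemma}\label{bracket}
On $\cU$, for all $q,r\in\cL$,
\[
\{c_q,c_r\}=0\qquad\text{and}\qquad\sum_{p\in\cL}m_p(\zeta_q)\{c_p,\theta_r\}=\frac1N\mathbf 1_{\{q=r\}} .
\]
\end{lemma}

\begin{proof}
We use an infinitesimal Darboux transformation, a standard device for integrable lattices. Let $\zeta=(z,w)$ be a point of an oval. Since it is nonsingular, the adjugate of $K(\zeta)$ equals $uv^T$ for nonzero real vectors with $Ku=0$ and $K^Tv=0$. On $\Z^2$, the functions $\psi(x)=z^{x_1}w^{x_2}u(x)$ and $\varphi(x)=z^{-x_1}w^{-x_2}v(x)$ satisfy
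\begin{equation}\label{bloch}
\begin{split}
\mathcal K\psi(x):=a_x\psi(x)+\psi(x+e_1)+\psi(x+e_2)&=0,\\
a_x\varphi(x)+\varphi(x-e_1)+\varphi(x-e_2)&=0.
\end{split}
\end{equation}
We say that a function has type $\zeta$ if it is $z^{x_1}w^{x_2}$ times a $\Lambda$-periodic function.

Fix a point $\zeta'=(z',w')$ of an oval, with associated functions $\psi',\varphi'$, and put
\[
f_i(x)=\varphi'(x)\psi(x+e_i),\qquad i=1,2.
\]
By \eqref{bloch}, both $f_1(x)+f_2(x)$ and $f_1(x-e_1)+f_2(x-e_2)$ equal $-a_x\varphi'(x)\psi(x)$. Thus
\begin{equation}\label{closed}
\nabla_1f_1+\nabla_2f_2=0 .
\end{equation}
Denote by $f_i'$ the periodic functions obtained when $\psi=\psi'$. Differentiating the determinant at $\zeta'$ gives
\[
\partial_{g_x}P=-f_1'(x)-f_2'(x),\qquad zP_z=\sum_{x\in V}f_1'(x),\qquad wP_w=\sum_{x\in V}f_2'(x).
\]
Regard $P(\zeta')$ as a function of $g$, with $\zeta'$ frozen. By \eqref{closed}, its flow has initial velocity $\dot g=\nabla_2f_2'$. By \eqref{bloch}, this means that
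\begin{equation}\label{adot}
\dot a_x=\psi'(x+e_1)\varphi'(x-e_2)-\psi'(x+e_2)\varphi'(x-e_1).
\end{equation}

Now let $\zeta\neq\zeta'$. By \eqref{closed}, there is a function $\Omega$ on $\Z^2$ with $\nabla_2\Omega=f_1$ and $\nabla_1\Omega=-f_2$. We may choose it of type $(z/z',w/w')$. Indeed, if $z\neq z'$, then $(z/z')^N\neq1$ because $N$ is odd, and any primitive $\Omega_0$ can be replaced by $(\Omega_0(\cdot+Ne_1)-\Omega_0)/((z/z')^N-1)$. The case $w\neq w'$ is the same. With this choice,
\begin{equation}\label{omega}
\begin{split}
\bigl((z/z')^N-1\bigr)\Omega(x)&=-\sum_{j=1}^Nf_2(x+je_1),\\
\bigl((w/w')^N-1\bigr)\Omega(x)&=\sum_{j=1}^Nf_1(x+je_2).
\end{split}
\end{equation}
The function $\xi(x)=\psi'(x)\Omega(x-e_1-e_2)$ has type $\zeta$. From $\mathcal K\psi'=0$ and \eqref{adot},
\begin{equation}\label{darboux}
\mathcal K\xi(x)=\psi'(x+e_1)\nabla_1\Omega(x-e_2)+\psi'(x+e_2)\nabla_2\Omega(x-e_1)=-\dot a_x\psi(x).
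\end{equation}
Multiplying by $\varphi(x)$ and summing over $V$, we find that
\[
\{P(\zeta'),P(\zeta)\}=\sum_x\dot a_x\varphi(x)\psi(x)=0 .
\]
The polynomial $\tilde P$ is irreducible, since a triangle with primitive sides is not a nontrivial Minkowski sum of lattice polygons. No nonzero multiple of $\tilde P$ is supported in the interior of this triangle. Hence the monomials $m_p$ are linearly independent on each oval. In view of \eqref{coef}, this proves the first identity. In particular, the flow of $P(\zeta')$ preserves the curve and its parametrization.

For the second identity, take $\zeta'=\zeta_q$, so that $\psi'(0)=0$ and $\xi(0)=0$. The sum in the statement is the initial velocity $\dot\theta_r$ under the flow of $P(\zeta')$. Let $\psi_{\theta,t}$ be a smooth family of nonzero solutions of $\mathcal K\psi=0$ at time $t$, whose type is the point of $O_r$ with parameter $\theta$ near $\theta_r$. At $t=0$, we have $\mathcal K\partial_t\psi_\theta=-\dot a\psi_\theta$. The kernel of $K$ is a line, so away from $\zeta'$ the equation \eqref{darboux} gives a scalar $\eta(\theta)$ such that
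\[
\partial_t\psi_\theta=\xi_\theta+\eta(\theta)\psi_\theta,\qquad\text{and thus}\qquad\partial_t\psi_\theta(0)=\eta(\theta)\psi_\theta(0).
\]
If $r\neq q$, the last expression vanishes at $\theta=\theta_r$, and so $\dot\theta_r=0$.

If $r=q$, normalize the family so that $\psi_{\theta_q,0}=\psi'$, and let $\theta\to\theta_q$. Since $e_1$ and $e_2$ each generate $V$, the right-hand sides of \eqref{omega} converge to $-wP_w$ and $zP_z$. These are not both zero. By \eqref{time}, we get $(\theta-\theta_q)\Omega(x)\to1/N$ for every $x$, and therefore $(\theta-\theta_q)\xi_\theta\to\psi'/N$. As $\partial_t\psi_\theta$ stays bounded, $(\theta-\theta_q)\eta(\theta)\to-1/N$. It follows that $\partial_t\psi_\theta(0)=-N^{-1}\partial_\theta\psi_\theta(0)$ at $\theta=\theta_q$. The zero is simple, so $\dot\theta_q=1/N$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{volume}]
The map $g\mapsto I$ is continuous on $\mathbb H$, by the continuity of the Mahler measure, (M4) and \eqref{MA}. It is also proper. Indeed, if $I$ is bounded, then so is $R(0)=\sup_\Delta|\sigma|$, by Lemma \ref{basic} and (M3). The coefficients of $P$ are then bounded, and so is $\bar a$. Since $A=1$, this confines $g$ to a compact set. The set $\cU$ is open, and it has full measure by Proposition \ref{known}$(c)$.

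Let $M=(m_p(\zeta_q))_{q,p\in\cL}$. By Lemma \ref{bracket}, $M$ is invertible, and the matrix of brackets of the $N-1$ functions $(c_q,\theta_q)_{q\in\cL}$ has determinant $\det(NM)^{-2}$. This determinant also equals $\det(\Pi|_{\mathbb H})$ times the square of the Jacobian of these functions. So they are local coordinates on $\cU$, and
\begin{equation}\label{jac}
dg=C_N\,|\det M|\prod_qdc_q\,d\theta_q
\end{equation}
for a constant $C_N>0$.

A level set of $\mathbf c$ through a point of $\cU$ is compact and lies in $\cU$. The map $g\mapsto(\zeta_q)$ is a local diffeomorphism from this level set to the torus $\prod_qO_q$, hence a finite covering. Therefore $\det M$ does not vanish anywhere on this torus, and it has a constant sign.

In the coordinates $(\log|z|,\log|w|)$, a change $\delta P$ moves an oval in the normal direction by $\pm\delta P/|\nabla P|$. By \eqref{time}, arc length is $|\nabla P|\,d\theta$. Consequently,
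\[
\frac{\partial I_q}{\partial c_p}=\pm\oint_{O_q}m_p\,d\theta ,
\]
with a sign that depends only on $q$. By multilinearity of the determinant and the constancy of its sign,
\begin{equation}\label{period}
\Bigl|\det\frac{\partial I}{\partial\mathbf c}\Bigr|=\int_{\prod_qO_q}|\det M|\prod_qd\theta_q>0 .
\end{equation}

Thus $I:\cU\to(0,\infty)^\cL$ is a proper submersion. The image of Lebesgue measure has a continuous density, given by integration over the level sets of $I$. Each level set has finitely many components. By \eqref{period}, $\mathbf c$ is constant on each component. By \eqref{jac} and \eqref{period}, a component contributes $C_N$ times its degree as a covering of the torus. The density therefore takes values in $C_N\Z$, so it is constant on the connected set $(0,\infty)^\cL$. It is nonzero because $\cU\neq\emptyset$. In particular, no level set is empty.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
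The first claim is part of Proposition \ref{volume}. By \eqref{MA}, Lemma \ref{basic} and (M2), two normalized weight vectors with the same $I$ have the same $\sigma$. They then have the same $R$, and by \eqref{tent} the same $\Phi=\log\bar a$.

Finally, write $a=Ae^g$ with $g\in\mathbb H$. The law of $(A,g)$ under $\p$ is proportional to
\[
A^{\alpha N-1}\exp\bigl(-NAe^{\Phi}\bigr)\,dA\,dg .
\]
Integrating over $A$ leaves a multiple of $e^{-\alpha N\Phi}dg$, and Proposition \ref{volume} finishes the proof.
\end{proof}

We now turn to Theorem \ref{th1}. Fix a closed square $Q\subset U$, and partition it into $J$ square cells $Q_1,\dots,Q_J$ of side $\ell$. Write
\[
T_j(I)=\sum_{q\in\cL\cap Q_j}I_q .
\]
The next lemma shows that $\Phi$ is insensitive to the way in which area is shared inside the cells.

\begin{lemma}\label{stable}
Let $I,I'\in(0,\infty)^\cL$ agree outside $Q$. Suppose that $\Phi(I)\leq\Phi_0$ and that $\sum_j|T_j(I)-T_j(I')|\leq\kappa\leq1$. Then
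\[
\Phi(I')\leq\Phi(I)+C(\ell+\kappa)^{1/4},
\]
where $C$ depends only on $Q$ and $\Phi_0$.
\end{lemma}

\begin{proof}
Let $(R,\sigma,\mu)$ and $(R',\sigma',\mu')$ be associated with normalized weights realizing $I$ and $I'$. By Lemma \ref{basic}, $\|\sigma\|_\infty\leq C$. Hence $\sigma$ is $C$-Lipschitz near $Q$, which gives $\mu(Q)\leq C$ and $\mu'(Q)\leq C$.

We first bound $\sigma'$. On $O=\{\sigma'<2\sigma\}$, (M1) gives
\[
4\mu(O)\leq\mu'(O)\leq\mu(O)+\mu'(Q).
\]
These measures are finite, so $\mu'(O)\leq C$. The convex set $\{\sigma'<-2\|\sigma\|_\infty\}$ is contained in $O$, and (M3) yields $\|\sigma'\|_\infty\leq C$.

Put $\delta=\ell+\kappa$, $\varepsilon=\delta^{1/4}$ and $u=((1+\varepsilon)\sigma-\sigma')_+$. Then $u$ is bounded by $C$ and is $C$-Lipschitz on $Q$. For every $t>0$, (M1) gives
\[
(1+\varepsilon)^2\mu(u>t)\leq\mu'(u>t).
\]
Integrating over $t$, and then comparing $\mu$ with $\mu'$ cell by cell, we obtain
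\[
2\varepsilon\int u\,d\mu\leq\int u\,d(\mu'-\mu)\leq C\delta .
\]
On the other hand, $\int u\,d\mu\geq\pi^2\int_Qu\,d\rho\geq c(\max_Qu)^3$. It follows that, on $Q$,
\[
\sigma-\sigma'\leq u+C\varepsilon\leq C\delta^{1/4}.
\]

Consequently, for some $\eta\leq C\delta^{1/4}$, the inequality
\[
\sigma'(\rho)\geq\sigma(\rho)-\eta(1-\rho_1-\rho_2)
\]
holds on $Q\cup\partial\Delta$. Its two sides have the same Monge--Amp\`ere measure in $\Delta^\circ\setminus Q$, so by (M2) it holds on all of $\Delta$. Taking Legendre transforms gives $R'(t,t)\leq\eta+R(t-\eta,t-\eta)$. Letting $t\to\infty$ in \eqref{tent}, we conclude that $\Phi(I')\leq\Phi(I)+\eta$.
\end{proof}

Two more lemmas relate the Ronkin function to the Gibbs measure. In both, the weights are not normalized.

\begin{lemma}\label{FR}
For every $B\geq1$, there is a constant $C_B$ such that, for all $n$ and all positive weights,
\[
\int_{|b|\leq B}(F_N-R)\,db\leq\frac{C_B}N\qquad\text{and}\qquad\int_{|b|\leq B}|\nabla F_N-\nabla R|\,db\leq\frac{C_B}{\sqrt N}.
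\]
\end{lemma}

\begin{proof}
Uniformly in $\vartheta\in\R$ and $r\in\mathbb C\setminus\{0\}$,
\[
\int_\R\Bigl|\log|e^{t+i\vartheta}-r|-\max(t,\log|r|)\Bigr|\,dt\leq C .
\]
So a nonzero Laurent polynomial $p$ in one variable with $d$ nonzero roots satisfies
\[
\int_\R\Bigl|\log|p(e^{t+i\vartheta})|-\log|p(e^{t+i\vartheta'})|\Bigr|\,dt\leq Cd .
\]
Let $t_i=b\cdot\gamma_i$. Then $dt=N\,db$, and $|t_i|\leq CBn$ when $|b|\leq B$. The exponents of each variable in $\tilde P$ range over an interval of length $n+1$. We change one phase at a time and then average over $\vartheta'\in[0,2\pi]^2$. This shows that, for every $\vartheta\in\R^2$,
\[
\int_{|b|\leq B}\Bigl|\log|\tilde P(e^{t_1+i\vartheta_1},e^{t_2+i\vartheta_2})|-NR(b)\Bigr|\,db\leq\frac{CBn^2}{N}\leq CB .
\]
Together with Proposition \ref{known}$(a)$, this proves the first bound.

Let $G=F_N-R\geq0$ and $h=N^{-1/2}$. By convexity, for almost every $b$,
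\[
\partial_iR(b-he_i)-\frac{G(b-he_i)}h\leq\partial_iF_N(b)\leq\partial_iR(b+he_i)+\frac{G(b+he_i)}h .
\]
The function $\partial_iR$ takes values in $[0,1]$ and is nondecreasing in $b_i$. Hence the integral of $\partial_iR(b+he_i)-\partial_iR(b-he_i)$ over $b_i$ is at most $2h$. The second bound now follows from the first.
\end{proof}

Write $m(b)=\e\nabla F_N(b)$, so that $D_N=m^{-1}(U)$. The following lemma uses the mechanism of \cite{AC}: once the limit is differentiable, convergence of convex free energies forces concentration of their derivatives.

\begin{lemma}\label{window}
The sets $D_N$ are bounded uniformly in $n$. Almost surely, for all large $n$, every $b$ with $\nabla R(b)\in Q$ belongs to $D_N$.
\end{lemma}

\begin{proof}
For $\rho\in U$, we have $\rho\cdot b\leq\max(0,b_1,b_2)-c|b|$. By convexity and \eqref{apriori},
\[
m(b)\cdot b\geq\e F_N(b)-\e F_N(0)\geq\max(0,b_1,b_2)-C .
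\]
So $D_N$ is bounded uniformly in $n$. By Cram\'er's bound and the Borel--Cantelli lemma, $\bar a$ and $|\log A|$ are almost surely bounded in $n$. The same argument then bounds the sets $\{\nabla R\in Q\}$.

The derivative of $\log Z_N$ in each $\log a_x$ lies in $[0,1]$. The Efron--Stein inequality gives $\operatorname{Var}F_N(b)\leq C/N$, which is summable in $n$. The functions $F_N$, $\e F_N$ and $R$ are uniformly Lipschitz. In view of Lemma \ref{FR}, it follows that almost surely $R-\e F_N\to0$ locally uniformly.

Fix an outcome with these properties. Suppose that, along a subsequence, there are points $b_n$ with $\nabla R(b_n)\in Q$ and $m(b_n)\notin U$. Passing to a further subsequence, we may assume that $R$ and $\e F_N$ converge locally uniformly to a convex function $f$, and that
\[
b_n\to b,\qquad\nabla R(b_n)\to\rho\in Q,\qquad m(b_n)\to\rho'\notin U .
\]
Then $\rho\neq\rho'$, and both are subgradients of $f$ at $b$. So the Legendre transform $f^*$ is affine on the segment $[\rho,\rho']$. However, \eqref{apriori} implies that $\sigma\to f^*$ locally uniformly in $\Delta^\circ$. By \eqref{MA} and (M4), $f^*$ is strictly convex in $\Delta^\circ$. This is a contradiction.
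\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
We start with $(i)$. By Lemma \ref{window}, the deterministic set $D_N$ is uniformly bounded, and by \eqref{MA} its area is at least $\pi^2|Q|$ for large $n$. We also have
\[
\bigl\la|H-\la H\ra_b|^2\bigr\ra_b=N\operatorname{tr}\nabla^2F_N(b).
\]
Since $\nabla F_N$ is bounded, the integral of $\operatorname{tr}\nabla^2F_N$ over a fixed disc is bounded. Together with \eqref{norm}, this gives $(i)$.

To prove $(ii)$, choose the cells with $\ell\asymp N^{-12/25}$. Then
\begin{equation}\label{scales}
J\asymp N^{24/25},\qquad N\ell^{1/4}\asymp N^{22/25},\qquad\ell\sqrt N\asymp N^{1/50}.
\end{equation}
By \eqref{norm}, the number $M_j$ of points of $\cL$ in $Q_j$ is of order $N\ell^2$. By Cram\'er's bound, we can fix $\Phi_0$ such that $\p(\Phi>\Phi_0)\leq Ce^{-cN}$.

\smallskip
\noindent{\it Step 1: many cells carry enough area.} Call the cell $Q_j$ rich if $T_j(I)\geq\kappa/J$, where $\kappa\in(0,1)$ is to be chosen. Fix a family of at least $J/2$ cells. Let $\mathcal A$ be the set of vectors $I$ such that $\Phi(I)\leq\Phi_0$ and no cell of the family is rich. Let $\mathcal A'$ be the image of $\mathcal A$ under the map that doubles all the $I_q$ in these cells. This map has Jacobian at least $2^{cN}$, with $c$ independent of $\kappa$. Theorem \ref{th2} and Lemma \ref{stable} give
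\[
1\geq\p(I\in\mathcal A')\geq2^{cN}\exp\bigl(-CN(\ell+\kappa)^{1/4}\bigr)\,\p(I\in\mathcal A).
\]
Fix $\kappa$ so small that $\p(I\in\mathcal A)\leq e^{-cN}$ for large $n$. There are at most $2^J=e^{o(N)}$ families. Hence the event
\[
\mathcal G=\{\Phi\leq\Phi_0\text{ and at least }J/2\text{ cells are rich}\}
\]
has probability at least $1-Ce^{-cN}$.

\smallskip
\noindent{\it Step 2: resampling inside the cells.} Let $\mathcal F$ be generated by the sums $T_j$ and by the $I_q$ with $q\notin Q$. Define a law $\p^*$ for $I$ as follows. It agrees with $\p$ on $\mathcal F$. Given $\mathcal F$, the cells are independent, and $(I_q)_{q\in Q_j}$ is uniform on the simplex of positive vectors with sum $T_j$. By Theorem \ref{th2} and Lemma \ref{stable},
\begin{equation}\label{RN}
\frac{d\p}{d\p^*}(I)=\frac{e^{-\alpha N\Phi(I)}}{\e^*[e^{-\alpha N\Phi}\mid\mathcal F]}\leq\exp\bigl(CN\ell^{1/4}\bigr)\qquad\text{on }\{\Phi\leq\Phi_0\}.
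\end{equation}

\smallskip
\noindent{\it Step 3: a statistic with logarithmic variance.} Fix a smooth, radial, nonincreasing function $\chi$ supported in the open unit disc, whose radial derivative is negative on $[1/4,1/2]$. Define
\[
k(y)=\partial_1\sum_r\chi(y/r),
\]
where $r$ runs over the powers of two in $[N^{-1/2},\ell/4]$. Then $k$ has integral zero, is supported in $\{|y|<\ell/4\}$, and satisfies $|k(y)|\leq C\min(\sqrt N,|y|^{-1})$. All the terms of $k(y)$ have the same sign. Thus $|k(y)|\geq c|y_1|/|y|^2$ for $N^{-1/2}\leq|y|\leq\ell/16$.

Let $Q_j'$ be the square of side $\ell/2$ concentric with $Q_j$. For $\rho\in Q_j'$,
\[
k*\mu(\rho)=\sum_{q\in\cL\cap Q_j}k(\rho-q)I_q .
\]
Summing over dyadic annuli and using \eqref{scales}, we get, for large $n$,
\[
\sum_qk(\rho-q)^2\geq cN\log N,\qquad\frac1{M_j}\Bigl(\sum_q|k(\rho-q)|\Bigr)^2\leq CN .
\]
If $Q_j$ is rich, then $T_j/M_j\geq c/N$. The covariance formula for a uniform point of a simplex gives
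\[
\operatorname{Var}^*\bigl(k*\mu(\rho)\mid\mathcal F\bigr)=\frac{T_j^2}{M_j(M_j+1)}\Bigl[\sum_qk(\rho-q)^2-\frac1{M_j}\Bigl(\sum_qk(\rho-q)\Bigr)^2\Bigr]\geq c\,\frac{\log N}N .
\]
The conditional law of $k*\mu(\rho)$ is log-concave, being a linear image of the uniform law on a convex set. Its density is therefore at most a universal constant divided by its standard deviation.

Let $\nu$ be the image of Lebesgue measure on $D_N$ under $m$. This measure is deterministic. Take $t=c_1\sqrt{\log N/N}$ with $c_1>0$ small enough. For every rich cell and every $\rho\in Q_j'$, we then have
\[
\p^*\bigl(|k*(\mu-\nu)(\rho)|\leq t\mid\mathcal F\bigr)\leq\frac14 .
\]
By Markov's inequality, with conditional probability at least $1/2$, we have $|k*(\mu-\nu)|>t$ on at least half of $Q_j'$. These events are conditionally independent for different cells. If there are at least $J/2$ rich cells, then at least $J/8$ of the events occur, except with conditional probability $e^{-cJ}$. So the event
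\[
\mathcal E=\Bigl\{\,\bigl|\{\rho\in\textstyle\bigcup_jQ_j':|k*(\mu-\nu)(\rho)|>t\}\bigr|\geq|Q|/64\Bigr\}
\]
satisfies $\p^*(\mathcal G\setminus\mathcal E)\leq e^{-cJ}$. By \eqref{scales}, \eqref{RN} and Step 1,
\[
\p(\mathcal E^c)\leq Ce^{-cN}+\exp\bigl(CN^{22/25}-cN^{24/25}\bigr).
\]
Therefore, almost surely, $\mathcal E$ occurs for all large $n$.

\smallskip
\noindent{\it Step 4: the cost of transport.} Let $\mathbf j$ be the image of the vector measure $(\nabla R(b)-m(b))\,db\,du$ on $D_N\times[0,1]$ under the map
\[
(b,u)\mapsto(1-u)m(b)+u\nabla R(b).
\]
Its total variation satisfies $\|\mathbf j\|\leq\int_{D_N}|\nabla R-m|\,db$. By Lemma \ref{window}, almost surely and for large $n$, the image of Lebesgue measure on $D_N$ under $\nabla R$ coincides with $\mu$ on $Q$. So, for $\rho\in\bigcup_jQ_j'$,
\[
k*(\mu-\nu)(\rho)=\int_{D_N}\bigl[k(\rho-\nabla R(b))-k(\rho-m(b))\bigr]\,db=-\int\nabla k(\rho-y)\cdot\mathbf j(dy).
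\]
The kernel $\nabla k=\sum_rr^{-2}(\nabla\partial_1\chi)(\cdot/r)$ is a Calder\'on--Zygmund kernel, uniformly in $n$. Indeed, its gradient is at most $C|y|^{-3}$, and its Fourier transform is at most $\sum_r|r\xi|^2|\hat\chi(r\xi)|\leq C$. We may thus apply the weak type $(1,1)$ inequality \cite[Chapter II]{St}. It extends to finite measures by mollification, because the kernel is smooth. On $\mathcal E$, it gives $|Q|/64\leq C\|\mathbf j\|/t$, and hence
\[
\int_{D_N}|\nabla R-m|\,db\geq c\sqrt{\frac{\log N}N}.
\]
By Lemma \ref{FR}, replacing $\nabla R$ by $\nabla F_N$ changes the left-hand side by at most $C/\sqrt N$. By \eqref{norm},
\[
\bigl|\la W\ra_b-\e\la W\ra_b\bigr|\asymp\sqrt N\,|\nabla F_N(b)-m(b)| .
\]
This proves $(ii)$.

Finally, for large $n$, the inequality in $(ii)$ holds with probability at least $1/2$. Since $|D_N|\leq C$, the Cauchy--Schwarz inequality gives $(iii)$.
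\end{proof}

\end{document}
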